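\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{roadmap}{\par\noindent{\bf Proof Roadmap\ }}{\hfill$\blacksquare$\par\medskip}
\numberwithin{equation}{section}

\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\EE{\mathbb E}
\def\mcN{\mathcal N}
\def\bN{\overline{\mathcal N}}
\def\mcR{\mathcal R}
\def\mcF{\mathcal F}
\def\mcE{\mathcal E}
\def\mcL{\mathcal L}
\def\tr{\operatorname{tr}}

\title{Sharp Convergence Rates for Nearest Neighbour Gaussian Process Regression at Every Smoothness and in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
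\maketitle

\begin{abstract}
The $GPnn$ and $NNGP$ predictors apply Gaussian process regression to the $m$ training points closest to a test point. Allison, Maciazek and Stephenson gave risk bounds for them at smoothness at most one, assuming either a large dimension or a regular covariate density, and observed numerically that Stone's rate persists at higher smoothness. For Mat\'ern-$\nu$ kernels we determine, up to constants, the worst-case risk over $q$-smooth regression functions and all covariate distributions on the unit cube. The result holds for all $\nu,q>0$, all dimensions $d$ and all $1\le m\le n$. When $q=\nu$, Stone's rate holds uniformly over designs if and only if $m$ is at least of order $n^{2\nu/(2\nu+d)}$ times $1$, $\log\log n$ or $\log n$, according as $\nu<1$, $\nu=1$ or $\nu>1$. Sufficiency extends to unbounded covariates with a moment of order above $2\nu$, and this threshold cannot be lowered. On regular designs no logarithm is needed: we prove Stone's rate at every smoothness for a kernel class that also contains the squared exponential.
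\end{abstract}

\section{Introduction}

Gaussian process ($GP$) regression is a flexible method of prediction with closed-form answers, but it requires solving a dense linear system in all $n$ observations. Locality is one of the simplest ways around this cost. Both the $GPnn$ method of \citet{GPnn23} and the Nearest Neighbour Gaussian Process ($NNGP$) predictor of spatial statistics \citep{Datta16,Finley19} keep only the $m$ observations nearest to the test point. A prediction then costs $O(m^3)$ operations after the neighbour search. It is therefore important to know how the risk depends on $m$.

\citet{AMS26} studied this question with the hyper-parameters held fixed. They consider a kernel with $1-c(x)\lesssim|x|^{2p}$ and a $q$-H\"older regression function, where $p,q\le1$. With $\alpha=\min\{p,q\}$, their main theorem states that
\begin{equation}\label{eq:ams}
\mcR_{n,m}\le\frac{\sigma^2}{m}+A_1\Big(\frac mn\Big)^{2\alpha/d}+A_2\,m\Big(\frac mn\Big)^{2(\alpha+p)/d},
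\end{equation}
provided $d>4(\alpha+p)$ and the covariates have a moment of order above $4d(\alpha+p)/(d-4(\alpha+p))$. This yields the rate $n^{-2\alpha/(2p+d)}$. In lower dimensions they obtain that rate for smooth positive densities on compact convex sets. Their simulations with Mat\'ern-$3/2$ and Mat\'ern-$5/2$ kernels converge faster than \eqref{eq:ams} can explain. Three questions are left:
\begin{itemize}
\item Do $GPnn$ and $NNGP$ attain Stone's rate when the smoothness exceeds one?
\item Is any restriction on the dimension, or on the covariate density, needed?
\item How many neighbours are necessary, as opposed to sufficient?
\end{itemize}

This paper answers all three.
\begin{enumerate}
\item \textbf{The exact worst-case rate.} For Mat\'ern kernels we give matching upper and lower bounds on the worst-case risk over all designs on $[0,1]^d$, for every smoothness, dimension and neighbourhood size (Theorem~\ref{thm:main}).
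\item \textbf{The necessary number of neighbours.} At matched smoothness the schedule $m\asymp n^{2\nu/(2\nu+d)}$ is uniformly optimal only for $\nu<1$. It must be enlarged by $\log\log n$ for $\nu=1$ and by $\log n$ for $\nu>1$. We also list all $(q,\nu,d)$ for which some schedule gives Stone's rate uniformly over designs (Corollary~\ref{cor:m}).
\item \textbf{Unbounded covariates.} The rate $n^{-2\min\{q,\nu\}/(2\nu+d)}$ holds in every dimension under a moment condition whose threshold is best possible when $q=\nu$ (Theorem~\ref{thm:unbounded}).
\item \textbf{Regular designs and general kernels.} On regular designs a bound of the form \eqref{eq:ams} holds with no cap on the smoothness and with the intrinsic dimension in place of $d$ (Theorem~\ref{thm:regular}). This proves the rates suggested by the simulations above.
\end{enumerate}

Section~\ref{sec:prelim} fixes the setting, and Sections~\ref{sec:all} and~\ref{sec:general} state the results. Complete proofs are in the appendices.

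\section{Prior Work}

Conditioning on nearest neighbours goes back to \citet{Vecchia88}. Rates for $GPnn$ at smoothness at most one were given by \citet{SAP24} and, in greater generality, by \citet{AMS26}, which is the work closest to ours. Both papers compare the local Gram matrix with its limit as the neighbours collapse onto the test point. In that limit the predictor is a plain nearest-neighbour average, so the comparison does not capture higher smoothness. We use none of their estimates. In particular, Appendix~B of \citet{AMS26} takes the condition number of the limit matrix to be one, although that matrix is a multiple of $\lambda I+\mathbf 1\mathbf 1^T$, with eigenvalues $\lambda$ and $\lambda+m$. Proposition~\ref{prop:ams} shows by another argument that \eqref{eq:ams} is nevertheless true, under weaker conditions.

For the full Mat\'ern $GP$, the exponent $2\min\{q,\nu\}/(2\nu+d)$ appears in \citet{vdV11}, whose random-design result assumes smoothness above $d/2$. \citet{HL26} prove Stone's rate for global kernel ridge regression at every matched H\"older smoothness, for design densities bounded above and below. Kernel methods on fixed partitions, with tuned lengthscales, are analysed by \citet{MS16}. In our problem the lengthscale is fixed and each test point has its own training set. For classical local averaging, see \citet{Gyorfi02} for distribution-free rates, \citet{KKW06,KKW09} for unbounded covariates, and \citet{Kpotufe11} for intrinsic dimension.

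Several ideas in the proofs are borrowed. Averaging leave-one-out errors over an exchangeable sample is a known route to design-free bounds for ridge-type estimators \citep{FW02,MR22}. Our grouping of points is a Whitney decomposition. The weak influence of distant observations on kriging is the screening effect \citep{Stein02,SSO21}. The idea of deriving low-rank structure of an inverse from a Caccioppoli inequality is taken from \citet{BH03}. The version proved here allows a nonlocal operator and an arbitrary configuration of noisy observations.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Response Models.} The training covariates $X_1,\dots,X_n$ and the test covariate $X_0$ are i.i.d.\ with law $P_X$ on $\RR^d$, called the design. The responses are
\[
Y_i=f(X_i)+\Xi_i\quad(GPnn),\qquad Y_i=\mathbf t(X_i)^T\mathbf b+Z(X_i)+\Xi_i\quad(NNGP).
\]
Here $\mathbf t$ is a known vector of regressors and $Z$ is a centred random field independent of the covariates. Given the covariates and the field, the $\Xi_i$ are centred and uncorrelated with variance $\sigma^2>0$. The upper bounds need only that the variances are at most $\sigma^2$.

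\paragraph{Predictive Mean.} Let $c(x)=\int e^{i\omega\cdot x}\,d\mu(\omega)$, where $\mu$ is a symmetric probability measure. The lengthscale is absorbed into $c$. Let $\lambda>0$ be the ratio of the working noise variance to the kernel scale. These hyper-parameters are fixed and need not be correct. Let $\mcN$ index the $m$ Euclidean nearest neighbours of a test point $x$, with ties broken by index. Put
\[
K_\mcN=\big(c(x_j-x_k)\big)_{j,k\in\mcN},\quad k_*=\big(c(x-x_j)\big)_{j\in\mcN},\quad w=(K_\mcN+\lambda I)^{-1}k_*,\quad v=1-k_*^Tw .
\]
As in \citet{AMS26}, the predictors are
\[
\tilde\mu_{GPnn}(x)=\Gamma\,w^TY_\mcN,\qquad
\tilde\mu_{NNGP}(x)=\mathbf t(x)^T\hat{\mathbf b}+\Gamma\,w^T(Y_\mcN-T_\mcN\hat{\mathbf b}),\qquad\Gamma=1+\frac\lambda m,
\]
where $T_\mcN$ has rows $\mathbf t(x_j)^T$ and $\hat{\mathbf b}$ is any fixed vector. The proofs of all three theorems also apply to the uncorrected choice $\Gamma=1$.

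\subsection{$L_2$-risk, Smoothness and Stone's Rate}

The risk $\mcR_{n,m}$ is the expected squared error in predicting the noise-free response at $X_0$. In both models,
\begin{equation}\label{eq:risk}
\mcR_{n,m}=\EE\,\ell,\qquad \ell=|f(X_0)-\Gamma w^Tf_\mcN|^2+\sigma^2\Gamma^2|w|^2 .
\end{equation}
For $NNGP$ we have set $f=\mathbf t^T(\mathbf b-\hat{\mathbf b})+Z$, and $|f(x)|$ means the root mean square. We therefore allow $f$ to take values in a separable real Hilbert space and treat the two models together.

For $q>0$ let $k=\lceil q\rceil-1$. The class $\mcF_q$ consists of those $f$ on $\RR^d$ whose derivatives of orders $0,\dots,k$ are bounded by $L$, and whose derivatives of order $k$ are $(q-k)$-H\"older with constant $L$. For uniform design on $[0,1]^d$ and Gaussian noise, the minimax risk over real-valued $f\in\mcF_q$ has order $n^{-2q/(2q+d)}$ \citep{Stone82}. We call this Stone's rate.

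\subsection{Assumptions and Notation}

Let $\nu>0$. We use two assumptions on the kernel.
\begin{description}
\item[(AK.1)] The kernel is Mat\'ern-$\nu$: $\mu$ has density proportional to $(\kappa^2+|\omega|^2)^{-\nu-d/2}$ for some $\kappa>0$.
\item[(AK.2)] $\mu$ has a density, and $\sup_{R>0}R^{2\nu}\mu\{|\omega|>R\}<\infty$.
\end{description}
The first implies the second. The squared exponential kernel satisfies (AK.2) for every $\nu$. Unless stated otherwise,
\[
\alpha=\min\{q,\nu\},\qquad\tau=\nu+d/2,\qquad h=(m/n)^{1/d}.
\]
Constants in $\lesssim$ and $\asymp$ depend only on $d,q,\nu,L,\sigma,\lambda$, the kernel, and any constants in a stated assumption on $P_X$. The symbol $B(x,r)$ denotes a closed ball.

A Mat\'ern kernel is positive and decreasing in $|x|$. Write $\epsilon(t)=1-c(x)$ for $|x|=t$. For $0<t\le1$ the standard expansions \citep[Section~2.7]{Stein99} give
\begin{equation}\label{eq:eps}
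\epsilon(t)\asymp t^{2\nu}\ \ (\nu<1),\qquad \epsilon(t)\asymp t^2\log(e/t)\ \ (\nu=1),\qquad \epsilon(t)\asymp t^2\ \ (\nu>1).
\end{equation}
Since also $\epsilon(t)\asymp1$ for $t\ge1$, we have
\begin{equation}\label{eq:eps2}
\epsilon(s)\gtrsim(s/t)^2\epsilon(t)\quad(0<s\le t),\qquad
\epsilon(s)\lesssim(s/t)^{\min\{\nu,1\}}\epsilon(t)\quad(0<s\le t\le1).
\end{equation}

\section{Convergence Rates for Arbitrary Designs}\label{sec:all}

Define
\[
\mcL_{n,m}=\log\big(2+m\,\epsilon(h)\big),\qquad \bar m=\min\big\{m,\,n^{2\nu/(2\nu+d)}\big\}.
\]
Let $\mcR^*_{n,m}$ be the supremum of $\mcR_{n,m}$ over $f\in\mcF_q$ and all probability measures $P_X$ on $[0,1]^d$.

\begin{theorem}[Exact Worst-Case Rate]\label{thm:main}
Assume (AK.1). For all $q,\nu>0$, $d\ge1$ and $1\le m\le n$,
\begin{equation}\label{eq:main}
\mcR^*_{n,m}\asymp\frac{\mcL_{n,m}}{m}+\Big(\frac{\bar m}{n}\Big)^{2\alpha/d}+\frac{\bar m^{\,1+(d-2\alpha)/(2\nu)}}{n}.
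\end{equation}
The lower bound already holds for real-valued $f$ and absolutely continuous $P_X$.
\end{theorem}

\begin{roadmap}
\emph{Full proof:} Appendices~\ref{app:upper} and~\ref{app:lower}.

\noindent\emph{Strategy.} Write the risk as an average of $n+1$ leave-one-out errors and bound their sum for every point configuration. Group the points into cells whose size is comparable to their neighbourhood radius. Inside a cell, replace the different neighbourhoods by a common one.
\begin{itemize}
\item Lemma~\ref{lem:clique}: bounds the total variance of a set of mutual neighbours.
\item Lemma~\ref{lem:approx}: approximates $f$ locally from the kernel's Hilbert space.
\item Lemma~\ref{lem:screen}: shows that all observations outside a ball reduce the total variance in the concentric half-size ball by $O(1)$. This pays for the change of neighbourhood.
\end{itemize}
The logarithm counts the scales at which cells can occur. A design with mass at each of these scales shows that it is necessary.
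\end{roadmap}

The second term of \eqref{eq:main} is a squared bias, which stops growing once $m$ passes $n^{2\nu/(2\nu+d)}$. The third term can exceed the second only if $d<2\alpha$. It comes from designs that put most of their mass near one point.

\begin{corollary}[Neighbourhood Size]\label{cor:m}
Assume (AK.1), and let $n\to\infty$ with $m=m_n$.
\begin{enumerate}
\item[(a)] If $q\ge\nu$, then $\mcR^*_{n,m}\asymp\mcL_{n,m}/m+n^{-2\nu/(2\nu+d)}$. This is $O(n^{-2\nu/(2\nu+d)})$ if and only if
\begin{equation}\label{eq:schedule}
m\gtrsim n^{2\nu/(2\nu+d)}\times\begin{cases}1,&\nu<1,\\ \log\log n,&\nu=1,\\ \log n,&\nu>1.\end{cases}
\end{equation}
\item[(b)] Some choice of $m_n$ gives $\mcR^*_{n,m}=O(n^{-2q/(2q+d)})$ if and only if either $q=\nu$, or $q<\nu$ and $q\le\min\{1,d/2\}$.
\item[(c)] If $1<q<\nu$ and $2q\le d$, then $\min_m\mcR^*_{n,m}\asymp(\log n/n)^{2q/(2q+d)}$.
\end{enumerate}
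\end{corollary}

\begin{proof}
(a) The last two terms of \eqref{eq:main} are at most $n^{-\nu/\tau}$, with equality if $m\ge n^{\nu/\tau}$. For smaller $m$ we have $1/m\ge n^{-\nu/\tau}$. This gives the order. Write $m=un^{\nu/\tau}$, so that $mh^{2\nu}=u^{2\tau/d}$. We need $\mcL_{n,m}\lesssim u$. This forces $u\gtrsim1$, and it holds if $u\ge\log n$. In between, $\log(1/h)\asymp\log n$. By \eqref{eq:eps}, $\mcL_{n,m}$ then has order $\log(2+u)$, $\log\log n$ or $\log n$ in the three cases.

(b) Part (a) settles $q\ge\nu$. For $q<\nu$ the first two terms force $m\asymp n^{2q/(2q+d)}$, that is, $m\asymp h^{-2q}$. Then $m\epsilon(h)$ is bounded exactly when $q\le1$. The ratio of the third term to $h^{2q}$ has order $h^{(d-2q)(1-q/\nu)}$, which is bounded exactly when $2q\le d$.

(c) The third term is at most the second. If $m\le n^{2q/(2q+d)}/\log n$, then $1/m$ exceeds the stated rate. Otherwise $mh^2$ is at least a positive power of $n$, so $\mcL_{n,m}\asymp\log n$. Balancing the first two terms gives the claim.
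\end{proof}

\begin{theorem}[Unbounded Covariates]\label{thm:unbounded}
Assume (AK.1) and $\EE|X_0|^\beta<\infty$. Let $1\le m\le n$.
\begin{enumerate}
\item[(a)] If $\beta>2\alpha d/(2\nu+d-2\alpha)$, and in particular if $\beta>2\alpha$, then
$\mcR_{n,m}\lesssim\mcL_{n,m}/m+n^{-2\alpha/(2\nu+d)}$ for $f\in\mcF_q$.
\item[(b)] If $d>2\alpha$ and $\beta>2\alpha d/(d-2\alpha)$, then
$\mcR_{n,m}\lesssim\mcL_{n,m}/m+(m/n)^{2\alpha/d}$ for $f\in\mcF_q$.
\end{enumerate}
\end{theorem}

\begin{roadmap}
\emph{Full proof:} Appendix~\ref{app:upper}. The deterministic bound behind Theorem~\ref{thm:main} is a sum over unit cubes, and the moment condition makes that sum converge.
\end{roadmap}

Thus for $q=\nu$, any schedule satisfying \eqref{eq:schedule} gives Stone's rate in every dimension once $\beta>2\nu$. No estimator can do so uniformly under a moment bound of order $\beta<2\nu$ \citep[compare][]{KKW09}. To see this, put mass $1/n$ on each of the $M=\lfloor n^{d/(d+\beta)}\rfloor$ nonzero lattice points nearest the origin, and the rest at the origin. The moment of order $\beta$ is $O(M^{1+\beta/d}/n)=O(1)$. Each of the $M$ points is unobserved with probability at least $1/4$ for $n\ge2$, and $f$ can take a small fixed value there with an arbitrary sign. The minimax risk is therefore at least of order $M/n\asymp n^{-\beta/(\beta+d)}$.

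\begin{remark}[Mat\'ern latent fields]\label{rem:field}
Suppose $Z$ is stationary with spectral measure at most $L'\mu$. Under (AK.1) this includes every Mat\'ern field of smoothness at least $\nu$, with any lengthscale and variance. Then $\EE_Z(Z(x)-w^TZ_\mcN)^2\le L'v$ by \eqref{eq:var} below. The proofs of Theorems~\ref{thm:main}, \ref{thm:unbounded} and~\ref{thm:regular} bound $\EE v$ by the same quantity as the risk. Their upper bounds therefore hold for such a field when only the regressors are assumed to lie in $\mcF_q$. This covers the matched $NNGP$ model for all $\nu$, including integers. Condition \eqref{eq:schedule} remains necessary in that model, because the corresponding lower bounds use only the noise term of \eqref{eq:risk}.
\end{remark}

\section{Convergence Rates for General Kernels}\label{sec:general}

Call $P_X$ \emph{regular of dimension} $d_0>0$ if its support is compact with diameter $D>0$, and $P_X(B(x,r))\asymp r^{d_0}$ for all $x$ in the support and $0<r\le D$. A density bounded above and below on a convex body is regular of dimension $d$. The same is true, with the intrinsic dimension, on a smooth compact submanifold.

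\begin{theorem}[Regular Designs]\label{thm:regular}
Assume (AK.2), let $f\in\mcF_q$, and let $P_X$ be regular of dimension $d_0$. For all $q,\nu>0$ and $1\le m\le n$,
\[
\mcR_{n,m}\lesssim\frac1m+\Big(\frac mn\Big)^{2\alpha/d_0}+m\Big(\frac mn\Big)^{2(\alpha+\nu)/d_0}.
\]
In particular, $m\asymp n^{2\alpha/(2\alpha+d_0)}$ gives $\mcR_{n,m}\lesssim n^{-2\alpha/(2\alpha+d_0)}$.
\end{theorem}

\begin{roadmap}
\emph{Full proof:} Appendix~\ref{app:upper}. For a regular design the expected number of cells decays geometrically away from a single scale, so no logarithm arises.
\end{roadmap}

With Remark~\ref{rem:field}, this covers the Mat\'ern-$3/2$ and Mat\'ern-$5/2$ experiments of \citet{AMS26} on the disk, with their schedule. It also shows that the squared exponential kernel with any fixed lengthscale attains Stone's rate for every $q$, by tuning $m$ alone.

Finally, we return to the whole kernel class of \eqref{eq:ams}.

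\begin{proposition}\label{prop:ams}
Let $0<p,q\le1$, $\alpha=\min\{p,q\}$, $f\in\mcF_q$ and $1-c(x)\lesssim|x|^{2p}$. Then \eqref{eq:ams} holds for all $1\le m\le n$, provided $d>2(\alpha+p)$ and $\EE|X_0|^\beta<\infty$ for some $\beta>2d(\alpha+p)/(d-2(\alpha+p))$.
\end{proposition}

The proof is at the end of Appendix~\ref{app:upper}.

\section{Summary and Conclusions}

With fixed hyper-parameters, $GPnn$ and $NNGP$ exploit smoothness of any order that the kernel supports. On regular designs the usual neighbourhood size gives Stone's rate. For Mat\'ern kernels we have found the worst-case risk over all designs on the cube, and from smoothness one onwards it requires a slightly larger neighbourhood. We have not determined the worst-case order for the squared exponential kernel, the leading constants, or the effect of choosing $m$ from the data.

\appendix

\section{Leave-One-Out Reduction and Key Matrix Identities}\label{app:id}

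Treat each of $X_0,\dots,X_n$ in turn as the test point, with the other $n$ points, in their original order, as the training set. Write $\mcN_i,w_i,v_i,\ell_i$ for the resulting quantities. Put $\bN_i=\mcN_i\cup\{i\}$, let $r_i$ be the distance to the $m$-th neighbour, and let $b_i=f(x_i)-w_i^Tf_{\mcN_i}$. These $n+1$ problems have the same law. Since $f$ is bounded and $\Gamma-1\le\lambda/m$,
\begin{equation}\label{eq:loo}
(n+1)\mcR_{n,m}=\EE\sum_{i=0}^n\ell_i,\qquad \ell_i\lesssim|b_i|^2+v_i+m^{-2}.
\end{equation}
The second bound also uses $|w_i|^2\le v_i/\lambda$, recorded below.

Until Section~\ref{sec:expect} the points $x_0,\dots,x_n$ are arbitrary and may coincide. We identify an index set with its points, counted with multiplicity. Vectors and matrices indexed by subsets are extended by zero. For Hilbert-valued functions, squared norms and quadratic forms are summed over an orthonormal basis of the target space. All approximations of $f$ below are linear in $f$, so they apply unchanged.

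Let $H$ be the reproducing kernel Hilbert space of $c$, and let $c_x=c(\cdot-x)$. For an index set $S$ put $A_S=K_S+\lambda I$ and $\mcE(S)=f_S^TA_S^{-1}f_S$. We use three standard identities:
\begin{align}
v_i&=\min_{a\in\RR^{\mcN_i}}\Big\{\Big\|c_{x_i}-\sum_ja_jc_{x_j}\Big\|_H^2+\lambda|a|^2\Big\},\quad\text{attained at }a=w_i,\label{eq:var}\\
\mcE(S)&=\min_{g\in H}\Big\{\|g\|_H^2+\lambda^{-1}\sum_{j\in S}|f(x_j)-g(x_j)|^2\Big\},\label{eq:energy}\\
A_{\bN_i}^{-1}e_i&=\frac{e_i-w_i}{\lambda+v_i}.\label{eq:block}
\end{align}
The first two follow by minimising a quadratic, and the third by block inversion. They hold for any choice of the set $\mcN_i$. By \eqref{eq:var}, $v_i\le1$, and $v_i$ can only increase when neighbours are removed. It also gives
\begin{equation}\label{eq:conseq}
|w_i|^2\le\frac{v_i}\lambda,\qquad |g(x_i)-w_i^Tg_{\mcN_i}|^2\le v_i\|g\|_H^2\quad(g\in H).
\end{equation}
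Under (AK.1), equal weights $a_j=1/m$ in \eqref{eq:var} give
\begin{equation}\label{eq:avg}
v_i\le\lambda/m+2\epsilon(r_i).
\end{equation}

\section{Local Approximation Bounds}\label{app:approx}

We identify $H$ with the real Hilbert space of $u\in L^2(\mu)$ satisfying $u(-\omega)=\overline{u(\omega)}$, so that $c_x$ corresponds to $e^{i\omega\cdot x}$. Fix $\nu'$ with $\nu<\nu'<\min\{\lfloor\nu\rfloor+1,\tau\}$.

\begin{lemma}\label{lem:feature}
Assume (AK.2). For each $z\in\RR^d$ and $t>0$ there is a subspace $H_{z,t}\subset H$ of dimension at most $k_0=k_0(d,\nu)$ such that
\[
\operatorname{dist}(c_x,H_{z,t})^2\lesssim t^{2\nu}(1+|x-z|/t)^{2\nu'}\qquad(x\in\RR^d).
\]
\end{lemma}

\begin{proof}
Take the span of $(i\omega)^\gamma e^{i\omega\cdot z}\mathbf 1_{|\omega|\le1/t}$ over $|\gamma|\le\lfloor\nu\rfloor$. The remainder of the Taylor polynomial of $e^{is}$ of degree $\lfloor\nu\rfloor$ is at most $2|s|^{\nu'}$. So the squared distance is at most
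\[
\mu\{|\omega|>1/t\}+4|x-z|^{2\nu'}\int_{|\omega|\le1/t}|\omega|^{2\nu'}d\mu .
\]
By the tail bound in (AK.2), the first term is $O(t^{2\nu})$ and the integral is $O(t^{2\nu-2\nu'})$.
\end{proof}

\begin{lemma}[Mutual neighbours]\label{lem:clique}
Assume (AK.2). If $W$ has diameter at most $t$ and $W\subset\bN_i$ for every $i\in W$, then $\sum_{i\in W}v_i\lesssim1+|W|t^{2\nu}$.
\end{lemma}

\begin{proof}
Let $v_i'\in[v_i,1]$ be the variance obtained from the neighbours $W\setminus\{i\}$. By \eqref{eq:block},
$v_i'/(\lambda+v_i')=1-\lambda(A_W^{-1})_{ii}=(K_WA_W^{-1})_{ii}$. Hence $\sum_Wv_i\le(1+\lambda)\tr(K_WA_W^{-1})$.

Let $z$ be a point of $W$. Projecting the $c_{x_j}$ onto $H_{z,t}$ and its complement gives $K_W=K'+K''$, with both parts positive semidefinite, $\operatorname{rank}K'\le k_0$ and $\tr K''\lesssim|W|t^{2\nu}$. As $K'\preceq A_W$, we have $\tr(K'A_W^{-1})\le k_0$. Also $\tr(K''A_W^{-1})\le\lambda^{-1}\tr K''$.
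\end{proof}

For $\kappa>0$ put $\Lambda=(\kappa^2-\Delta)^{\tau/2}$ and $\langle u,u'\rangle_\kappa=\langle\Lambda u,\Lambda u'\rangle_{L^2}$. Under (AK.1), $H$ is the Sobolev space $H^\tau(\RR^d)$ and its inner product is a constant multiple of $\langle\cdot,\cdot\rangle_\kappa$.

\begin{lemma}\label{lem:far}
If the supports of $u,u'\in H^\tau$ are a positive distance apart, then for all $\kappa>0$
\[
|\langle u,u'\rangle_\kappa|\le C(d,\tau)\iint\frac{|u(x)|\,|u'(y)|}{|x-y|^{d+2\tau}}\,dx\,dy .
\]
\end{lemma}

\begin{proof}
For integer $\tau$ the left side is zero. Otherwise, there is a constant $C_\tau$ such that for $a>0$
\[
a^\tau=C_\tau\int_0^\infty\Big(e^{-sa}-\sum_{l\le\lfloor\tau\rfloor}\frac{(-sa)^l}{l!}\Big)s^{-1-\tau}ds .
\]
Put $a=\kappa^2+|\omega|^2$. The integrand has constant sign, so Fubini's theorem applies. The polynomial terms are differential operators and contribute zero. The exponential term has kernel $e^{-s\kappa^2}(4\pi s)^{-d/2}e^{-|x-y|^2/(4s)}$. Bound $e^{-s\kappa^2}$ by one and integrate in $s$.
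\end{proof}

Define
\[
\phi(r)=m\min\big\{r^{2\alpha},(r^d/m)^{\alpha/\tau}\big\},\qquad G(S)=\sum_{z\in\ZZ^d}\big|S\cap B(z,\sqrt d)\big|^{1-\alpha/\tau}.
\]
The first entry of the minimum is the smaller one exactly when $mr^{2\nu}\le1$.

\begin{lemma}[Approximation of $f$]\label{lem:approx}
Let $f\in\mcF_q$.
\begin{enumerate}
\item[(i)] Under (AK.2), $|b_i|^2\lesssim v_i(1+mr_i^{2\alpha})$.
\item[(ii)] Under (AK.1), if $S\subset B(z,r)$, $r\le4\sqrt d$ and $|S|\le m+1$, then $\mcE(S)\lesssim1+\phi(r)$.
\item[(iii)] Under (AK.1), $\mcE(S)\lesssim G(S)$ for every $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Taylor polynomial $T_x$ of $f$ at $x$ of degree $\lceil\alpha\rceil-1$ satisfies $|f(y)-T_x(y)|\lesssim|y-x|^\alpha$ for all $y$.

(i) Choose $R$ with $\mu(B(0,R))>0$. Since $\mu$ has a density, the functions $(i\omega)^\gamma\mathbf 1_{|\omega|\le R}$ with $|\gamma|<\alpha$ are linearly independent. The dual basis in their span gives $g_\gamma\in H$ with bounded derivatives of all orders and $\partial^{\gamma'}g_\gamma(0)=\mathbf 1_{\gamma=\gamma'}$ for $|\gamma'|<\alpha$. For any $z$, the function $g=\sum_\gamma\partial^\gamma f(z)g_\gamma(\cdot-z)$ has Taylor polynomial $T_z$. Therefore
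\begin{equation}\label{eq:jet}
\|g\|_H\lesssim1,\qquad|f(y)-g(y)|\lesssim|y-z|^\alpha .
\end{equation}
Take $z=x_i$, write $b_i=(g(x_i)-w_i^Tg_{\mcN_i})-w_i^T(f-g)_{\mcN_i}$, and apply \eqref{eq:conseq}.

(ii) We first show that for $0<\delta\le r\le4\sqrt d$ there is $g\in H$ with
\begin{equation}\label{eq:smooth}
\|g\|_H^2\lesssim1+r^d\delta^{2\alpha-2\tau},\qquad|f-g|\lesssim\delta^\alpha\ \text{ on }B(z,r).
\end{equation}
Let $\varphi$ be smooth and supported in $B(0,1)$, with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil-1$. Put $\varphi_s=s^{-d}\varphi(\cdot/s)$ and $f_s=\varphi_s*f$. Since $f_s-T_x=\varphi_s*(f-T_x)$, each fixed derivative satisfies $|\partial^\gamma(f_s-T_x)|\lesssim s^{\alpha-|\gamma|}$ on $B(x,2s)$. Consequently $|f_s-f|\lesssim s^\alpha$ and $|\partial^\gamma(f_s-f_{2s})|\lesssim s^{\alpha-|\gamma|}$ everywhere.

Let $s_j=2^{-j}r$ and choose $J\ge0$ with $s_J\le\delta<2s_J$. Let $\psi$ be smooth, equal to one on $B(0,1)$ and supported in $B(0,2)$. Set
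\[
g=\psi\Big(\frac{\cdot-z}{4\sqrt d}\Big)T_z+\psi\Big(\frac{\cdot-z}r\Big)\Big[(f_{s_0}-T_z)+\sum_{j=1}^J(f_{s_j}-f_{s_{j-1}})\Big].
\]
Then $g=f_{s_J}$ on $B(z,r)$. The first term has bounded norm. The piece at scale $s_j$ is supported in $B(z,2r)$ and has derivatives $O(s_j^{\alpha-|\gamma|})$. Interpolating between $L^2$ and $H^{\lceil\tau\rceil}$ bounds its norm by $Cr^{d/2}s_j^{\alpha-\tau}$. As $\alpha<\tau$, these bounds sum geometrically, which proves \eqref{eq:smooth}.

If $mr^{2\nu}\le1$, insert \eqref{eq:jet} in \eqref{eq:energy}. Otherwise insert \eqref{eq:smooth} with $\delta=(r^d/m)^{1/(2\tau)}\le r$.

(iii) Let $\chi_z=\chi(\cdot-z)\ge0$, $z\in\ZZ^d$, be a smooth partition of unity with $\chi_z$ supported in $B(z,\sqrt d)$. Put $k_z=|S\cap B(z,\sqrt d)|$. For $k_z>0$, take $g_z$ from \eqref{eq:smooth} with $r=\sqrt d$ and $\delta=k_z^{-1/(2\tau)}$. Let $g=\sum_{k_z>0}\chi_zg_z$. Lemma~\ref{lem:far} for distant pairs, and Cauchy--Schwarz for the others, give
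\[
|\langle\chi_zg_z,\chi_{z'}g_{z'}\rangle_H|\lesssim(1+|z-z'|)^{-d-2\tau}\|g_z\|_H\|g_{z'}\|_H .
\]
Hence $\|g\|_H^2\lesssim\sum\|g_z\|_H^2\lesssim G(S)$. By convexity, $\sum_S|f-g|^2\lesssim\sum_{k_z>0}k_z\,k_z^{-\alpha/\tau}=G(S)$. Now use \eqref{eq:energy}.
\end{proof}

\section{A Screening Bound for Arbitrary Configurations}\label{app:screen}

\begin{lemma}[Caccioppoli inequality]\label{lem:cacc}
Let $U=\{|x|<2\}$. There is $\psi_0\in C_c^\infty(U)$, equal to one on $B(0,1)$, with the following property. If $\kappa>0$ and a real $g\in H^\tau$ satisfies $\langle g,\psi^2g\rangle_\kappa\le0$ for all real $\psi\in C_c^\infty(U)$, then
\[
-\langle g,\psi_0^2g\rangle_\kappa\le C(d,\tau)\,I,\qquad I=\int g(x)^2(1+|x|)^{-d-2\tau}dx .
\]
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $\kappa$, and unmarked norms and inner products are those of $L^2$. For $j\ge0$ choose smooth $0\le\psi_j\le1$, equal to one on $B(0,2-2^{-j})$ and supported in $B(0,2-\frac342^{-j})$, with $|\partial^\gamma\psi_j|\le C_\gamma2^{j|\gamma|}$. Then $\int(1+|\omega|)^\tau|\hat\psi_j|\,d\omega\le C2^{jM_0}$ with $M_0=\lceil\tau\rceil+d+1$.

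\emph{Commutators.} The function $a(\omega)=(\kappa^2+|\omega|^2)^{1/2}$ is $1$-Lipschitz. For $0<\eta'\le1$,
\[
|a(\omega)^\tau-a(\omega')^\tau|\le C\eta'a(\omega')^\tau+C\eta'^{-\tau}|\omega-\omega'|^\tau .
\]
Indeed, the first term suffices if $|\omega-\omega'|\le\eta'a(\omega')$. Otherwise both $a(\omega)$ and $a(\omega')$ are at most $2|\omega-\omega'|/\eta'$. Apply Young's convolution inequality on the Fourier side, with $\eta'$ a small multiple of $\eta2^{-jM_0}$. This gives, for each $\eta\in(0,1]$,
\begin{equation}\label{eq:comm}
\|[\Lambda,\psi_j]u\|\le\eta\|\Lambda u\|+C_\eta2^{jM}\|u\|,
\end{equation}
where $M=M_0(1+\tau)\ge d+2\tau$ does not depend on $\eta$.

\emph{One step.} Put $E_j=\|\Lambda(\psi_jg)\|$, $D_j=-\langle g,\psi_j^2g\rangle_\kappa\ge0$ and $u=\psi_{j+1}g$. Since $\psi_ju=\psi_jg$,
\[
\langle u,\psi_j^2g\rangle_\kappa=E_j^2-\big\langle[\Lambda,\psi_j]u,\Lambda(\psi_jg)\big\rangle+\big\langle\Lambda u,[\Lambda,\psi_j](\psi_jg)\big\rangle .
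\]
By \eqref{eq:comm}, the last two terms together are at most $2\eta E_jE_{j+1}+C_\eta2^{jM}\sqrt I\,(E_j+E_{j+1})$ in absolute value. For $x$ in the support of $1-\psi_{j+1}$ and $y$ in that of $\psi_j$, we have $|x-y|\gtrsim2^{-j}(1+|x|)$. Lemma~\ref{lem:far} and Cauchy--Schwarz thus give $|\langle g-u,\psi_j^2g\rangle_\kappa|\le C2^{jM}I$. Adding the two contributions and using the arithmetic--geometric mean inequality,
\begin{equation}\label{eq:step}
D_j+\tfrac12E_j^2\le5\eta^2E_{j+1}^2+C_\eta4^{jM}I .
\end{equation}

\emph{Iteration.} By \eqref{eq:comm}, $E_j\le2\|\Lambda g\|+C2^{jM}\|g\|$, so $E=\sup_j4^{-jM}E_j^2$ is finite. Fix $\eta$ by $10\eta^24^M=1/2$. Since $D_j\ge0$, \eqref{eq:step} gives $E\le E/2+CI$. Hence $E\le2CI$, and \eqref{eq:step} with $j=0$ bounds $D_0$.
\end{proof}

\begin{lemma}[Screening]\label{lem:screen}
Assume (AK.1), and let $A=A_{\{0,\dots,n\}}$. Suppose $W\subset B(z,s)$ and $S$ contains every $j$ with $|x_j-z|<2s$. Then
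\[
\sum_{i\in W}\big(A^{-1}-A_S^{-1}\big)_{ii}\lesssim\min\{1,s^{-2\nu}\}.
\]
\end{lemma}

\begin{proof}
Give $\RR^{n+1}$ the inner product $a^TAa'$. The orthogonal complement of $\RR^S$ is $V=\{a:(Aa)_j=0\text{ for }j\in S\}$. For any orthonormal basis $(a^l)$ of $V$ we have $A^{-1}-A_S^{-1}=\sum_la^l(a^l)^T$. The sum to be bounded is therefore $\sum_l|a^l_W|^2$.

For $a\in V$ let $g_a=\sum_ja_jc_{x_j}$. Then $g_a(x_j)=-\lambda a_j$ for $j\in S$. If $\psi$ is smooth and supported in $\{|x-z|<2s\}$, the reproducing property gives
\[
\langle g_a,\psi^2g_a\rangle_H=\sum_ja_j\psi(x_j)^2g_a(x_j)=-\lambda\sum_j\psi(x_j)^2a_j^2\le0 .
\]
Under the substitution $x=z+sy$, the form $\langle\cdot,\cdot\rangle_\kappa$ becomes $s^{-2\nu}\langle\cdot,\cdot\rangle_{\kappa s}$. Lemma~\ref{lem:cacc} now yields
\begin{equation}\label{eq:aW}
|a_W|^2\lesssim s^{-2\nu}\int g_a(z+sy)^2(1+|y|)^{-d-2\tau}dy .
\end{equation}
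The map $a\mapsto g_a$ is a contraction from $V$ to $H$, so $\sum_l\langle g_{a^l},u\rangle_H^2\le\|u\|_H^2$ for $u\in H$. In particular $\sum_lg_{a^l}(x)^2\le1$, and summing \eqref{eq:aW} gives the bound $s^{-2\nu}$.

For the other bound, choose the basis so that $g_{a^l}\perp H_{z,s}$ for all $l>k_0$. The first $k_0$ vectors contribute at most $k_0/\lambda$, because $A\succeq\lambda I$. For the others, Lemma~\ref{lem:feature} gives
\[
\sum_{l>k_0}g_{a^l}(z+sy)^2\le\operatorname{dist}(c_{z+sy},H_{z,s})^2\lesssim s^{2\nu}(1+|y|)^{2\nu'}.
\]
Since $\nu'<\tau$, their total contribution in \eqref{eq:aW} is $O(1)$.
\end{proof}

\begin{corollary}\label{cor:bias}
In the setting of Lemma~\ref{lem:screen}, suppose also that $S\subset\bN_i$ for all $i\in W$. Then
\[
\sum_{i\in W}|b_i|^2\lesssim\mcE(S)+\min\{1,s^{-2\nu}\}\max_{i\in W}\mcE(\bN_i).
\]
\end{corollary}

\begin{proof}
Put $u_i=(A_{\bN_i}^{-1}-A_S^{-1})e_i$, a vector supported on $\bN_i$. By \eqref{eq:block},
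\[
b_i=(\lambda+v_i)\big[(A_S^{-1}f_S)_i+u_i^Tf_{\bN_i}\big].
\]
The first terms in the bracket satisfy $\sum_i|(A_S^{-1}f_S)_i|^2\le f_S^TA_S^{-2}f_S\le\mcE(S)/\lambda$. For the second, Cauchy--Schwarz gives $|u_i^Tf_{\bN_i}|^2\le(u_i^TAu_i)\,\mcE(\bN_i)$. Finally,
\[
u_i^TAu_i=\big(A_{\bN_i}^{-1}-A_S^{-1}\big)_{ii}\le\big(A^{-1}-A_S^{-1}\big)_{ii},
\]
and Lemma~\ref{lem:screen} applies.
\end{proof}

\section{Convergence Rates Proofs: Upper Bounds}\label{app:upper}

\subsection{Cells}

Let $Q$ be a half-open dyadic cube of side $t\in2^\ZZ$. If the set
\[
W=\{i:\ x_i\in Q,\ \ 2\sqrt d\,t<r_i\le4\sqrt d\,t\}
\]
is nonempty, we call it a \emph{cell} of side $t=t_W$. The cells partition $\{i:r_i>0\}$. Let $U_W$ be the open ball of radius $\sqrt d\,t$ about the centre of $Q$, and let $S_W$ index the points in $U_W$. All of $U_W$ lies within $\frac32\sqrt d\,t<r_i$ of $x_i$ for $i\in W$. Hence
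\begin{equation}\label{eq:nest}
W\subset S_W\subset\bN_i\subset B(x_i,4\sqrt d\,t)\qquad(i\in W).
\end{equation}
In particular $|W|\le m+1$, and Lemma~\ref{lem:clique} applies to every subset of $W$. Under (AK.1), Corollary~\ref{cor:bias} applies with $S=S_W$ and $s=\sqrt d\,t/2$.

Let $r(y)$ be the least radius for which $B(y,r(y))$ contains $m+1$ points. This function is $1$-Lipschitz and $r(x_i)=r_i$. So $\frac12\sqrt d\,t_W<r(y)<6\sqrt d\,t_W$ on $U_W$. A given $y$ can thus lie in $U_W$ for only $O(1)$ values of $t_W$, and for $O(1)$ cubes of each side. In other words, the balls $U_W$ have bounded overlap. The same argument shows that a ball of radius $\sqrt d$ meets only $O(1)$ of the $U_W$ with $t_W>1$.

For $z\in\ZZ^d$ let $N_z$ be the number of points in $B(z,5\sqrt d)$, and put $h_z=(m/N_z)^{1/d}$ when $N_z>0$. Let $\mathcal W_z$ be the family of cells whose cube lies in $z+[0,1)^d$. It is empty unless $N_z>m$. Moreover,
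\begin{equation}\label{eq:count}
\sum_{W\in\mathcal W_z}t_W^d\lesssim1,\qquad\#\{W\in\mathcal W_z:t_W=t\}\lesssim N_z/m .
\end{equation}
The first bound follows from bounded overlap. For the second, choose one $i$ in each cell of side $t$. By \eqref{eq:nest} the sets $\bN_i$ have bounded overlap, and each consists of $m+1$ points of $B(z,5\sqrt d)$.

\subsection{A Key Deterministic Bound}

For real $M\ge1$ and $N\ge1$ put
\[
\delta_M=\min\big\{(m/M)^{1/d},M^{-1/(2\tau)}\big\},\qquad\Phi(N)=\max_{1\le M\le N}M\delta_M^{2\alpha}.
\]
The function $M\delta_M^{2\alpha}$ equals $M^{1-\alpha/\tau}$ up to $M=m^{\tau/\nu}$, and is a multiple of $M^{1-2\alpha/d}$ afterwards. Its maximum on $[1,n]$ is attained at $M=n$ or at $M=\bar m^{\tau/\nu}$. Therefore
\begin{equation}\label{eq:Phi}
\frac{\Phi(n)}n=\max\Big\{\Big(\frac{\bar m}n\Big)^{2\alpha/d},\ \frac{\bar m^{\,1+(d-2\alpha)/(2\nu)}}n\Big\}.
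\end{equation}

\begin{proposition}\label{prop:key}
Assume (AK.1) and $f\in\mcF_q$. For every configuration $x_0,\dots,x_n$,
\[
\sum_{i=0}^n\big(|b_i|^2+v_i+m^{-2}\big)\lesssim\sum_{z:\,N_z>0}\Big[\frac{N_z}m\log\big(2+m\epsilon(h_z)\big)+\Phi(N_z)\Big].
\]
\end{proposition}

\begin{proof}
The right side absorbs $O(1/m)$ per index. This accounts for the terms $m^{-2}$. By \eqref{eq:avg} and Lemma~\ref{lem:approx}(i), it also accounts for indices with $r_i=0$. For a cell write $\Sigma(W)=\sum_{i\in W}(|b_i|^2+v_i)$.

\emph{One cell of side $t\le1$.} Divide its cube into $O((t/\delta)^d)$ cubes of side at most $\delta=\min\{t,(t^d/m)^{1/(2\tau)}\}$. Note that $(t/\delta)^d=\max\{1,m\delta^{2\nu}\}$. Lemma~\ref{lem:clique} gives
\[
\sum_{i\in W}v_i\lesssim(t/\delta)^d+m\delta^{2\nu}\lesssim1+m\delta^{2\alpha}=1+\phi(t).
\]
With Corollary~\ref{cor:bias} and Lemma~\ref{lem:approx}(ii), we obtain $\Sigma(W)\lesssim1+\phi(t)$.

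If $m\epsilon(t)\le1$, we can do better. Then $v_i\lesssim1/m$ by \eqref{eq:avg} and \eqref{eq:eps2}. Also $mt^{2\nu}\lesssim1$ by \eqref{eq:eps}, so $mt^{2\alpha}\lesssim\phi(t)$. Lemma~\ref{lem:approx}(i) gives $\Sigma(W)\lesssim|W|/m+\phi(t)$. In both cases,
\begin{equation}\label{eq:cell}
\Sigma(W)\lesssim|W|/m+\mathbf 1\{m\epsilon(t)>1\}+\phi(t).
\end{equation}

\emph{Summation over $\mathcal W_z$.} We may assume $h_z<1$. For $h_z\le t\le1$, the number $M=mt^{-d}$ lies in $[1,N_z]$, so
\[
\phi(t)=t^dM\delta_M^{2\alpha}\le t^d\Phi(N_z).
\]
By the first part of \eqref{eq:count}, there are $O(h_z^{-d})=O(N_z/m)$ cells with $t>h_z$, and their values of $\phi$ sum to $O(\Phi(N_z))$.

For $t\le h_z$ use the second part of \eqref{eq:count}. Here $\phi(t)\le(t/h_z)^{\alpha d/\tau}\phi(h_z)$, so the values of $\phi$ sum to $O(h_z^{-d}\phi(h_z))=O(\Phi(N_z))$. By \eqref{eq:eps2}, only $O(\log(2+m\epsilon(h_z)))$ dyadic $t\le h_z$ have $m\epsilon(t)>1$. Each of them contributes $O(N_z/m)$ through the indicator in \eqref{eq:cell}.

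\emph{Cells of side $t>1$.} If a unit lattice cube contains $k\ge1$ points of $W$, divide it into $O(k^{d/(2\tau)})$ cubes of side at most $k^{-1/(2\tau)}$. By Lemma~\ref{lem:clique} these points have total variance $O(k^{1-\nu/\tau})$. Thus $\sum_Wv_i\lesssim G(S_W)$. Corollary~\ref{cor:bias} and Lemma~\ref{lem:approx}(iii) now give
\[
\Sigma(W)\lesssim G(S_W)+t^{-2\nu}\max_{i\in W}G(\bN_i).
\]
The term indexed by $z$ in either $G$ is at most $\min\{N_z,m+1\}^{1-\alpha/\tau}\lesssim\Phi(N_z)$. The ball $B(z,\sqrt d)$ meets $S_W$ for only $O(1)$ of these cells. At each side $t$, it meets some $\bN_i$ with $i\in W$ for only $O(1)$ cells. Since $t^{-2\nu}$ is summable over dyadic $t>1$, these cells contribute $O(\sum_z\Phi(N_z))$.
\end{proof}

\subsection{Taking Expectations}\label{sec:expect}

Fix $0<\theta<1$. By \eqref{eq:eps2} and monotonicity, $\epsilon(h_z)\lesssim(n/N_z)^{2/d}\epsilon(h)$. Since $n/N_z\ge1/2$, it follows that
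\begin{equation}\label{eq:log}
N_z\log\big(2+m\epsilon(h_z)\big)\lesssim\mcL_{n,m}\,n^\theta N_z^{1-\theta}.
\end{equation}
Suppose next that $\EE|X_0|^\beta<\infty$ with $\beta>d\theta/(1-\theta)$, and put $\pi_z=P_X(B(z,5\sqrt d))$. The inequalities of Jensen and H\"older give
\begin{equation}\label{eq:moment}
\EE\sum_zN_z^{1-\theta}\le(n+1)^{1-\theta}\Big(\sum_z\pi_z(1+|z|)^\beta\Big)^{1-\theta}\Big(\sum_z(1+|z|)^{-\beta(1-\theta)/\theta}\Big)^\theta\lesssim n^{1-\theta}.
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
For a design on $[0,1]^d$, only $O(1)$ of the $N_z$ are nonzero. Each has $\Phi(N_z)\le\Phi(n+1)\le2\Phi(n)$. Combine \eqref{eq:loo}, Proposition~\ref{prop:key}, \eqref{eq:log} with $\theta=1/2$, and \eqref{eq:Phi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
For (a) take $\theta=\alpha/\tau$ and use $\Phi(N)\le N^{1-\theta}$. For (b) take $\theta=2\alpha/d$ and use $\Phi(N)\le m^\theta N^{1-\theta}$. In each case the hypothesis reads $\beta>d\theta/(1-\theta)$. Combine \eqref{eq:loo}, Proposition~\ref{prop:key}, \eqref{eq:log} and \eqref{eq:moment}.
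\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Put $h_0=(m/n)^{1/d_0}$. Almost surely every $r_i$ is positive and every cell has side $t<D$. By Lemmas~\ref{lem:clique} and~\ref{lem:approx}(i), a cell of side $t$ satisfies
\[
\sum_{i\in W}(|b_i|^2+v_i)\lesssim(1+mt^{2\nu})(1+mt^{2\alpha}).
\]
Let $J_t$ be the number of such cells.

For $t\le h_0$, choose one $i$ in each cell. The sets $\bN_i$ have bounded overlap, and each $j\in\bN_i$ has $r_j\le2r_i\le8\sqrt d\,t$. Markov's inequality gives $P(r_j\le8\sqrt d\,t)\lesssim nt^{d_0}/m$. Hence $\EE J_t\lesssim(n/m)(t/h_0)^{d_0}$.

For $t>h_0$, consider a dyadic cube of side $t$ that meets the support. The open ball of radius $\sqrt d\,t$ about its centre has mass $\gtrsim t^{d_0}$. So there are $O(t^{-d_0})=O(n/m)$ such cubes. The cube gives a cell only if the binomial count $N$ of that ball is at most $m+1$. For some constant $c_1>0$, this has probability at most
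\[
\min\{1,e^{m+1}\EE e^{-N}\}\le\min\big\{1,e^{m(2-c_1(t/h_0)^{d_0})}\big\}\le e^{2-c_1(t/h_0)^{d_0}}.
\]
Summing over dyadic $t$ in \eqref{eq:loo} gives $\mcR_{n,m}\lesssim m^{-1}(1+mh_0^{2\nu})(1+mh_0^{2\alpha})$. Expand the product and use $h_0^{2\nu}\le h_0^{2\alpha}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ams}]
Fix a test point with neighbourhood radius $r$, and put $s=\min\{r,1\}$ and $\eta=s^{2p}$. All entries of $K_\mcN$ and $k_*$ are $1+O(\eta)$. Let $F(a)$ be the quadratic in \eqref{eq:var}, and put $w^0=\mathbf 1/(m+\lambda)$ and $v^0=\lambda/(m+\lambda)$. Projecting onto the unit vector $c_x$ gives
\[
F(a)\ge(1-a^Tk_*)^2+\lambda|a|^2\ge\frac\lambda{\lambda+|k_*|^2}\ge v^0 .
\]
Direct substitution gives $F(w^0)=v^0+O(\eta)$. Hence $v=v^0+O(\eta)$ and $\lambda|w-w^0|^2\le F(w^0)-F(w)\lesssim\eta$. In particular $\sum_j|w_j|\lesssim1+\sqrt{m\eta}$. Since $k_*^Tw=1-v$ and $\mathbf 1^Tw^0=1-v^0=1/\Gamma$,
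\[
|\mathbf 1^T(w-w^0)|\lesssim\eta(1+\sqrt{m\eta}).
\]
Expanding $|w|^2$ about $w^0$ now gives $\Gamma^2|w|^2\le1/m+C\eta$. The bias in \eqref{eq:risk} equals
\[
(1-\Gamma\mathbf 1^Tw)f(x)+\Gamma\sum_jw_j\big(f(x)-f(x_j)\big),
\]
whose norm is $O\big((\eta+s^q)(1+\sqrt{m\eta})\big)$. Therefore
\[
\ell\le\sigma^2/m+Cs^{2\alpha}+Cms^{2(\alpha+p)}.
\]

Put $\theta=2(\alpha+p)/d<1$. By Jensen's inequality it remains to show that $\EE s^{d\theta}\lesssim(m/n)^\theta$. Sum $\min\{r_i,1\}^{d\theta}$ over the points in $z+[0,1)^d$. Points with $r_i=0$, or in cells of side $t\le h_z$, contribute $O(N_zh_z^{d\theta})$. Cells with $h_z<t\le1$ contribute $O(\sum_{t>h_z}mt^{d\theta-d})$, the sum being dyadic. A point with $t>1$ has $r_i>\sqrt d$, so there are at most $\min\{N_z,m\}$ of those. All three contributions are $O(m^\theta N_z^{1-\theta})$. Apply \eqref{eq:moment} and divide by $n+1$.
\end{proof}

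\section{Convergence Rates Proofs: Lower Bounds}\label{app:lower}

Assume (AK.1). We prove that
\begin{equation}\label{eq:lower}
\mcR^*_{n,m}\gtrsim\max_{1\le M\le n}\frac Mn\delta_M^{2q},\qquad
\mcR^*_{n,m}\gtrsim n^{-\nu/\tau},\qquad
\mcR^*_{n,m}\gtrsim\frac{\mcL_{n,m}}m .
\end{equation}
If $q\le\nu$, the first quantity is $\Phi(n)/n$. If $q>\nu$, the second is at least $\Phi(n)/n$. By \eqref{eq:Phi}, these bounds complete the proof of Theorem~\ref{thm:main}.

We begin with two observations. A design with a single atom has $w=\mathbf 1/(m+\lambda)$, so $\mcR^*_{n,m}\gtrsim1/m$. This also disposes of bounded $n$. Next, by \eqref{eq:conseq} and Cauchy--Schwarz,
\begin{equation}\label{eq:test}
g(X_0)=1\ \text{ and }\ v\|g\|_H^2\le\tfrac14\qquad\Longrightarrow\qquad|w|^2\ge\frac1{4|g_\mcN|^2}.
\end{equation}

\paragraph{A Diluted Uniform Design.} For $1\le M\le n$, spread mass $M/n$ uniformly on $[0,1]^d$ and put the rest at the origin. Let $F$ be the event $X_0\in[\frac12,1]^d$, so that $P(F)=2^{-d}M/n$. We claim that
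\begin{equation}\label{eq:vsmall}
P\big(v\le C_1/(M\delta_M^d)\ \big|\ F\big)\ge\tfrac34 .
\end{equation}
Let $t=\eta\delta_M$ with $\eta<1/2$. Call $i$ good if $X_i\in[\frac12,1]^d$ and $r_i>\sqrt d\,t$. By Markov's inequality, given $F$, the index $0$ fails to be good with probability $O(Mt^d/m)=O(\eta^d)$. Fix $\eta$ so that this is at most $1/8$. Good indices in a common cube of side $t$ are mutual neighbours. Lemma~\ref{lem:clique} gives
\[
(n+1)\,\EE\big[v_0\mathbf 1\{0\text{ good}\}\big]=\EE\sum_{i\text{ good}}v_i\lesssim t^{-d}+Mt^{2\nu}\lesssim\delta_M^{-d}.
\]
Dividing by $(n+1)P(F)$ and applying Markov's inequality proves \eqref{eq:vsmall}.

\paragraph{The First Bound.} Let $\delta=\eta'\delta_M$ with $\eta'<1/4$. Take a smooth $0\le\psi\le1$, equal to one on $[0,1]^d$ and supported in $[-1,2]^d$. For a small constant $c_2>0$, the function
\[
f=c_2\delta^q\sum_{z\in\ZZ^d}\varsigma_z\psi(\cdot/\delta-z)
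\]
belongs to $\mcF_q$ for every choice of signs $\varsigma_z$. Average the squared bias over independent uniform signs. The result is a sum of squares indexed by $z$. Keeping a term with $\psi(X_0/\delta-z)=1$ bounds it below by
\[
c_2^2\delta^{2q}\big(1-\Gamma|w|\sqrt k\big)_+^2,
\]
where $k$ counts the training points within $2\sqrt d\,\delta$ of $X_0$. Given $F$, we have $k\le C_2M\delta^d$ with probability at least $3/4$. By \eqref{eq:vsmall} and \eqref{eq:conseq}, $\Gamma^2|w|^2k\le C\eta'^d$ with conditional probability at least $1/2$. Fix $\eta'$ so that this is at most $1/4$. Some choice of signs then has risk $\gtrsim(M/n)\delta_M^{2q}$.

\paragraph{The Second Bound.} If $m\le n^{\nu/\tau}$, use $\mcR^*_{n,m}\gtrsim1/m$. Otherwise take $M=n$. Then $\delta_n=n^{-1/(2\tau)}$, and \eqref{eq:vsmall} says that $v\le C_1\delta_n^{2\nu}$ with conditional probability at least $3/4$. Let $s=R\delta_n$ for a constant $R$, with $n$ so large that $s\le1$. Rescaling a fixed bump gives $0\le g\le1$ supported in $B(X_0,s)$, with $g(X_0)=1$ and $\|g\|_H^2\le Cs^{-2\nu}$. Fix $R$ so that $CC_1R^{-2\nu}\le1/4$. By Markov's inequality, $|g_\mcN|^2\lesssim ns^d\asymp n^{\nu/\tau}$ with conditional probability at least $3/4$. Now \eqref{eq:test} gives $\EE|w|^2\gtrsim n^{-\nu/\tau}$.

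\paragraph{The Third Bound.} Put $\Theta=m\epsilon(h)\le m$. If $\Theta$ is bounded, use $\mcR^*_{n,m}\gtrsim1/m$. If $m>n/4$, then $\mcL_{n,m}/m\lesssim\log(2+n)/n\lesssim n^{-\nu/\tau}$, and the second bound suffices. So let $\Theta$ be large and $m\le n/4$. Set
\[
M=\lfloor n/(4m)\rfloor,\qquad J=\lfloor\log_{81}\Theta\rfloor,\qquad t_j=3^{-j}h/4\quad(1\le j\le J).
\]
The grid $\frac h2\ZZ^d\cap[0,\frac12]^d$ has at least $h^{-d}\ge M$ points. Choose $M$ of them as centres. Give each centre $y$ mass $1/(2M)$, and give each of its satellites $y_j=y+t_j(1,0,\dots,0)$ mass $1/(2MJ)$. The expected number of training points lies in $[2m,4m]$ at a centre and in $[2m/J,4m/J]$ at a satellite.

With probability $1/2$ the test point is a satellite. Condition on $X_0=y_j$. Since $m/J\ge\Theta/J$ is large, Chebyshev's inequality shows that, with probability at least $3/4$, there are at least $m$ training points at $y$ and at least $m/J$ at $y_j$. The satellites $y_l$ with $l<j$, and all other clusters, are farther from $y_j$ than $y$ is. On this event the neighbours therefore lie in $\{y,y_j,\dots,y_J\}$. Equal weights on the neighbours at $y_j$ in \eqref{eq:var} give $v\le\lambda J/m$.

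Let $\rho=c(y_j-y)\in(0,1)$ and $g=(c_{y_j}-\rho c_y)/(1-\rho^2)$. Then
\[
g(y_j)=1,\qquad g(y)=0,\qquad\|g\|_H^2=\frac1{1-\rho^2}\le\frac1{\epsilon(t_j)}.
\]
By \eqref{eq:eps2}, $m\epsilon(t_j)\gtrsim9^{-J}\Theta\ge\sqrt\Theta$. So $v\|g\|_H^2\lesssim J/\sqrt\Theta$, and this product is at most $1/4$ for large $\Theta$. For $l\ge j$,
\[
g(y_l)^2\le\|g\|_H^2\,\|c_{y_l}-c_y\|_H^2\le\frac{2\epsilon(t_l)}{\epsilon(t_j)}\lesssim3^{-(l-j)\min\{\nu,1\}}.
\]
The sum of $g^2$ over the training points at $y,y_j,\dots,y_J$ thus has mean $O(m/J)$. By Markov's inequality it is $O(m/J)$ with probability at least $3/4$. Both events hold with probability at least $1/2$, and then \eqref{eq:test} gives $|w|^2\gtrsim J/m$. Since $J\asymp\mcL_{n,m}$, this proves \eqref{eq:lower}.

\paragraph{Absolutely Continuous Designs.} On the events used above, almost surely, the only ties that affect the choice of neighbours are between copies of one atom. Replace each atom $y$ by the uniform law on $y+[0,\zeta]^d$, coupling the samples in the obvious way. As $\zeta\to0$, the locations of the neighbours converge on these events, up to order, and so does $\ell$. By Fatou's lemma each lower bound holds, with half the constant, for small $\zeta>0$. This proves the last assertion of Theorem~\ref{thm:main}. \qed

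\end{document}
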